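# Variational predictive resampling makes its own mean-field assumption true

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational predictive resampling (VPR) imputes future data from a mean-field predictive and refits after every draw. For global parameters, it can restore the posterior dependence that the mean field omits. We ask what happens when each observation has its own latent vector, and show that the effect is reversed: the parameter moves until no dependence is left to omit. In the linear mixed-effects model, with new groups imputed and bounded variational parameters, VPR converges almost surely, for every dataset, to a parameter at which the random effects are exactly independent given the response. With orthogonal designs, every random-effect correlation vanishes. With generic designs, at most one variance component survives. With two or more random effects, the limiting law is singular with respect to the Bayesian posterior. We give polynomial bounds at all horizons, and an exact exponent in a bivariate model. For analytic linear-Gaussian models fitted by variational EM, the limit is a stationary point of the mean-field gap. The proofs use a pathwise Lyapunov inequality that requires neither a martingale predictive nor a concave objective.

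## 1 Introduction

Hierarchical models are a main application of variational inference (VI), because their latent dimension grows with the sample size. The usual mean-field (MF) approximation factorises over the global parameters and over the coordinates of each latent vector. This makes it cheap, but discards posterior dependence.

Battaglia et al. [1] proposed VPR to recover that dependence. Following the predictive approach of Fong et al. [2], VPR simulates an observation from the variational predictive, adds it to the data and refits. In a Gaussian location model, its limiting law has Kullback–Leibler divergence (KLD) $O(n^{-2})$ from the posterior. The KLD of MF-VI tends instead to a positive constant, a ratio of determinants on the log scale [1, Lemma 3.4, Theorem 3.5].

In that model the constant is paid once. In a hierarchical model, a term of the same form is paid for every imputed observation, and it depends on the parameter. This raises our question: **where does VPR go when the mean-field error is renewed at every step?**

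We show that VPR minimises this error. Each refit slightly favours parameters at which the factorisation is accurate, and the next imputation turns that preference into data. In the mixed-effects model the error is driven to zero, whatever the observed responses. A variational bias that is initially very small therefore ends by removing correlations or whole variance components.

Section 2 fixes the setting. Section 3 states the convergence theorems and relates them to earlier work. Section 4 treats three examples, and Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2 Background

### 2.1 Latent variables and the mean-field gap

Given a parameter $\theta$, the data are independent units. Unit $i$ has a design $x_i$, a response vector $y_i$ and a latent vector $u_i\in\mathbb R^r$. We observe $n$ units. Let $\mathcal X$ be the finite set of observed designs, and $w_x>0$ their relative frequencies.

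Except in Section 4.3, $(y,u)$ is a non-degenerate Gaussian vector given $(x,\theta)$. The precision matrix $A_x(\theta)$ of $u$ given $y$ then does not depend on $y$. The best factorised Gaussian approximation has the correct mean and variances $1/(A_x)_{jj}$. Its KLD is

$$
\gamma_x(\theta)=\frac12\log\frac{\prod_j (A_x(\theta))_{jj}}{\det A_x(\theta)}.
$$

We call $\Gamma(\theta)=\sum_xw_x\gamma_x(\theta)$ the *mean-field gap*. By Hadamard's inequality, it vanishes exactly when every $A_x(\theta)$ is diagonal.

### 2.2 Variational predictive resampling

We study the ideal procedure of [1, Algorithm 2], with bootstrapped designs. For $m=n,n+1,\dots$:

1. Maximise the evidence lower bound (ELBO) for units $1,\dots,m$, breaking ties by any measurable rule. Let $q_m$ be the resulting factor for $\theta$.
2. Draw $x_{m+1}\sim w$ and $\tilde\theta\sim q_m$ independently, and then $y_{m+1}\sim p(\cdot\mid x_{m+1},\tilde\theta)$.

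The VPR posterior $\Pi_\infty$ is the law of the maximiser of $\lim_m m^{-1}\sum_{i\le m}\log p(y_i\mid x_i,\theta)$, when this exists. At a finite horizon $N$ we record the location parameter $\theta_{n+N}$ of $q_{n+N}$, following the scalable version of VPR.

### 2.3 Linear mixed effects

Our main model is that of [1, Section 4.3], with the same types of prior and variational factor. A unit is a group, with design $x=(X,Z)$ and

$$
y=X\beta+Zu+\varepsilon,\qquad u\sim\mathcal N(0,D),\qquad\varepsilon\sim\mathcal N(0,I).
$$

The known noise variance has been scaled to one. Writing $\Omega=D^{-1}$ and $W_x=Z^\top Z$, we have $A_x=\Omega+W_x$.

**Assumption 2.1.** The priors are $\beta\sim\mathcal N(0,\tau^2I_d)$ and $D\sim\mathrm{IW}(\nu_0,S_0)$, with $S_0\succ0$, $\nu_0>r-1$ and $\nu_0+n\ge r+4$. The linear map $(\beta,D)\mapsto(X\beta,ZDZ^\top)_{x\in\mathcal X}$ is injective. The variational family is the product of $\mathcal N(\beta,\operatorname{diag}v)$, $\mathrm{IW}(\nu,\nu D)$ and one diagonal Gaussian for each $u_i$. Its location parameter $\theta=(\beta,D)$ ranges over

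$$
\Theta=\{\|\beta\|\le b,\ 0\prec D\preceq bI\},
$$

where $b<\infty$ is arbitrary.

The experiment in [1] imputes further rows within four fixed groups and reports on $\beta$ and $u$. Our results do not concern that experiment. To apply Doob's argument [3] to $D$, new groups must be imputed, since even exact knowledge of finitely many $u_i$ leaves a non-degenerate posterior for $D$.

## 3 VPR with local latent variables

### 3.1 Existence and support of $\Pi_\infty$

For any $D\succeq0$, the covariance of $u$ given $y$ is $\Sigma_x(D)=(I+DW_x)^{-1}D$. The local factorisation is exact on the set

$$
\mathcal E=\{D\succeq0:\ \Sigma_x(D)\text{ is diagonal for every }x\in\mathcal X\}.
$$

This set depends only on the designs.

**Theorem 3.1.** *Under Assumption 2.1 there is $\kappa>0$ such that, for all observed responses, the following holds almost surely. The sequence $\theta_m$ converges to a limit $\theta_\infty=(\beta_\infty,D_\infty)$, which is the unique maximiser of the limiting average log-likelihood over $\beta\in\mathbb R^d$ and $D\succeq0$. Moreover,*

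$$
D_\infty\in\mathcal E,\qquad \Gamma(\theta_m)+\|\theta_m-\theta_\infty\|^2=O(m^{-\kappa}).
$$

Call a pair $j\ne k$ *balanced* if $(W_x)_{jk}$ is the same in all observed groups.

**Corollary 3.2.** *Under Assumption 2.1, the following hold almost surely.*

1. *If every $W_x$ is diagonal, then $D_\infty$ is diagonal.*
2. *If the pair $j,k$ is not balanced, then $(D_\infty)_{jj}(D_\infty)_{kk}=0$.*
3. *The block of $D_\infty$ on its non-zero variances is invertible. Its inverse has off-diagonal entries $-(W_x)_{jk}$.*

*If $r\ge2$, the total variation distance between $\Pi_\infty$ and the Bayesian posterior equals one.*

With two or more groups and jointly continuous covariates, almost surely no pair is balanced. Every VPR draw then retains at most one random effect. For a random intercept and slope observed at common positive times, part 3 says that the two effects are positively correlated whenever both survive. The responses have no influence on this sign.

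The mechanism is easiest to see if we ignore sampling noise and the prior. Let $P_\theta$ be the law of $(x,y)$ with $x\sim w$, and let $\vartheta_i$ be the parameter that generated unit $i$. The fit $\theta_m$ then attains

$$
\Phi_m=\min_\theta\Big\{\frac1m\sum_{i\le m}\mathrm{KL}(P_{\vartheta_i}\,\|\,P_\theta)+\Gamma(\theta)\Big\}.
$$

Since $\vartheta_{m+1}=\theta_m$, using $\theta_m$ as a competitor at the next step gives $(m+1)\Phi_{m+1}\le m\Phi_m+\Gamma(\theta_m)$. So $\Phi_m$ falls whenever the current fit differs from the earlier ones. Lemma A.3 makes this a pathwise statement. Lemma A.4 shows that a positive gap forces such a difference, even when $D$ is nearly singular.

*Remark.* The bound $b$ does not cause the collapse. For each integer $b$, couple the constrained and unconstrained procedures, selecting the unconstrained optimiser whenever it lies in $\Theta$. The two paths agree if the unconstrained one stays in $\Theta$. Without the constraint, almost every path is therefore either unbounded or convergent with $D_\infty\in\mathcal E$. We have not shown that unbounded paths have probability zero.

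### 3.2 Behaviour at finite horizons

The next result controls all horizons at once, and shows that stopping early does not restore consistency.

**Theorem 3.3.** *Let Assumption 2.1 hold, with responses generated from $\theta_\star\in\Theta$. Let $n\to\infty$ with $\mathcal X$ and $w$ fixed. There are $\kappa_\star\in(0,1)$ and $C<\infty$ such that, for every $a>0$, with probability tending to one and simultaneously for all $N\ge0$,*

$$
\Gamma(\theta_{n+N})\le\{(1-\kappa_\star)\Gamma(\theta_\star)+a\}\,t_N,
\qquad
\|\theta_{n+N}-\theta_\infty\|^2\le C\{\Gamma(\theta_\star)+a\}\,t_N,
$$

*where $t_N=\{(n+1)/(n+N+1)\}^{\kappa_\star}$. Furthermore:*

1. *If $\Gamma(\theta_\star)>0$, the whole path avoids a fixed neighbourhood of $\theta_\star$, with probability tending to one.*
2. *If $\Gamma(\theta_\star)=0$, then $\sup_N\|\theta_{n+N}-\theta_\star\|\to0$ in probability.*

In particular, at the horizon $N=\lceil n^{1+\delta}\rceil$ suggested in [1], the draws of $D$ are already within $o_p(1)$ of $\mathcal E$.

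### 3.3 General linear-Gaussian models

The descent is not special to mixed effects. We state the general result for variational EM, in which the global parameter is estimated by a point.

**Assumption 3.4.** The set $\Theta$ is a closed Euclidean ball. For each $x$, the mean and the positive definite covariance of $(y,u)$ are real analytic on a neighbourhood of $\Theta$. The prior density is positive and $C^1$ there. The factor $q_m$ is the point mass at a maximiser $\theta_m$ of the log prior plus the $m$ optimised local ELBOs.

**Theorem 3.5.** *Under Assumption 3.4, for all observed responses, almost surely there is $\theta_\infty\in\Theta$ with the following properties. The limiting average log-likelihood exists, and its maximisers are the $\theta$ with $P_\theta=P_{\theta_\infty}$. The point $\theta_\infty$ is stationary for the gap:*

$$
\langle\nabla\Gamma(\theta_\infty),\theta-\theta_\infty\rangle\ge0\qquad\text{for all }\theta\in\Theta.
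$$

*If $\Gamma(\theta_\infty)=0$, then also $\Gamma(\theta_m)\to0$ and $P_{\theta_m}\to P_{\theta_\infty}$.*

The model need not be identifiable, and the optimiser may jump between modes of the ELBO.

### 3.4 Positioning in the literature

The existence theory in [1] uses the almost conditionally identically distributed sequences of Battiston and Cappello [4]. It assumes summable bounds on the updates, which are verified for the Gaussian location model, and it does not locate the limit in general. Theorems 3.1 and 3.5 assume nothing about the updates and identify a set containing the limit. Cho et al. [5] address drift in resampling from neural forecasters by constructing an auxiliary martingale. We instead determine where the drift of VPR ends.

Turner and Sahani [6] explained that a single variational EM fit is biased towards parameters at which the bound is tight. Westling and McCormick [7] analysed such fits as profile M-estimators, which is the viewpoint of Lemma A.1. These are the closest antecedents. What we add is that resampling amplifies the bias until the gap is stationary, and in mixed models until it is zero.

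VPR is also a form of retraining on accumulating synthetic data. Accumulation is known to protect least squares, exponential-family estimators and regular maximum likelihood from collapse [8, 9, 10]. Collapse has been shown for specially constructed irregular families [10] and under sample selection [11], and self-distillation is known to amplify regularisation [12]. Here the model is regular and may be correctly specified, and no sample is filtered or discarded.

The comparison with the previous optimiser in Lemma A.3 is a standard device for fictitious play [13]. Learners that generate their own data are studied through differential inclusions in [14]. The finite-length step in Theorem 3.5 is the usual Łojasiewicz argument [15, 16].

## 4 Examples

### 4.1 Balanced model: two random effects

Take Assumption 2.1 with $r=2$, no fixed effects, and the single design $Z=\sqrt h\,I_2$, where $h>0$. By Corollary 3.2, the covariance $(D_m)_{12}$ tends to zero. Its rate can be found exactly.

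**Proposition 4.1.** *Almost surely on the event $\mathcal G=\{D_\infty\prec bI,\ h^2\det D_\infty>1\}$, the sequence $m^\alpha(D_m)_{12}$ has a finite non-zero limit, where*

$$
\alpha=\frac1{1+h^2\det D_\infty}<\frac12 .
$$

By Theorem 3.3, $\mathcal G$ has probability tending to one when the data come from a diagonal $D_\star\prec bI$ with $h^2\det D_\star>1$. The polynomial form of Theorem 3.1 is therefore sharp, and no positive exponent works for all designs. The $N^{-1/2}$ truncation rate of [1, Lemma 3.3], which assumes a root-$N$ bound on the score, does not extend to this model.

The exponent also shows how the drift can go unnoticed. When $\det D_\infty=1$, halving the covariance asymptotically requires multiplying $m$ by $32$ if $h=2$, and by $2^{26}$ if $h=5$. A trajectory can look stable while still far from its limit.

### 4.2 Factor model: missing entries

Let $u\sim\mathcal N(0,I_r)$ and $\varepsilon\sim\mathcal N(0,I_p)$ be independent. A unit reveals the coordinates of $Fu+\varepsilon$ in a set $x\subseteq\{1,\dots,p\}$. Take Assumption 3.4, with the loading matrix $F$ in a Frobenius ball centred at zero.

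**Corollary 4.2.** *Almost surely $\Gamma(F_\infty)=0$. If the indicator vectors of the observed sets $x$ span $\mathbb R^p$, every row of $F_\infty$ has at most one non-zero entry.*

With complete data, a zero gap only requires orthogonal columns. Any $F$ can be rotated to that form, so the law of the response is unrestricted. Now suppose the data contain one complete unit and, for each item, one unit missing only that item. The spanning condition then holds, however large $n$ is. Every limiting draw splits the items into independent clusters, each with at most one factor.

### 4.3 Non-Gaussian model: no limit

The theorems use the fact that the gap does not depend on the response. This hypothesis cannot simply be dropped.

Let $y$ and $\theta$ be angles, with a uniform prior and $p(y\mid\theta)\propto e^{\cos(y-\theta)}$. Given $(y,\theta)$, let $u$ be bivariate normal with standard marginals and correlation $\varrho>0$ determined by

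$$
-\tfrac12\log(1-\varrho^2)=a\{2+\sin(y-\theta)\}.
$$

The left side is the local mean-field gap.

**Proposition 4.3.** *For every $a>0$ and every dataset, VPR with variational EM almost surely has no limiting average log-likelihood with a unique maximiser.*

## 5 Discussion

The factorisations in a hierarchical MF family play different roles under resampling. The collapse in Theorem 3.1 comes from the factorisation within each $u_i$. If $q(u_i)$ has a full covariance matrix and the other factors are unchanged, our proofs apply with $\gamma_x\equiv0$. They then give convergence, and consistency at all horizons for every $\theta_\star\in\Theta$. This suggests enriching the local factors first, although we have not proved that the resulting credible sets are calibrated.

Our results concern exact maximisation of the ELBO. An implementation with a few stochastic-gradient steps per imputation needs a separate analysis. For informative groups, Proposition 4.1 indicates that the drift may be small at practical horizons. It remains open which common non-Gaussian hierarchies converge, and which behave like Proposition 4.3.

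## A Proofs of the theoretical results

Unless stated otherwise, $c$ and $C$ are positive constants depending only on the model, the prior, $\Theta$, $\mathcal X$ and $w$. We write $\mathcal F_m$ for the history through the $m$th fit, $\ell_i(\theta)=\log p(y_i\mid x_i,\theta)$ and $\Gamma_m=\Gamma(\theta_m)$. Lemmas A.1–A.3 hold under either Assumption 2.1 or Assumption 3.4.

### A.1 Reduction to a penalised likelihood

**Lemma A.1.** *There is a function $\rho\ge1$ such that $\theta_m$ minimises*

$$
J_m(\theta)=\rho(\theta)+\sum_{i\le m}\{\gamma_{x_i}(\theta)-\ell_i(\theta)\}
$$

*over $\Theta$. Also $|\gamma_x-\Gamma|\le C$ on $\Theta$. Under Assumption 2.1,*

$$
\rho(\theta)=\frac{\|\beta\|^2}{2\tau^2}+\frac12\operatorname{tr}(S_0\Omega)-\frac{\nu_0}2\log\det\Omega+\mathrm{const}\ \ge\ c\operatorname{tr}\Omega,
$$

*and the other global variational parameters are $\nu=\nu_0+m$ and $v_j^{-1}=\tau^{-2}+\sum_{i\le m}(X_i^\top X_i)_{jj}$.*

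*Proof.* At a fixed $\theta$, the optimised local ELBO is $\ell_i(\theta)-\gamma_{x_i}(\theta)$. Under Assumption 3.4, take $\rho$ to be the negative log prior plus a constant, and use compactness.

Under Assumption 2.1, a draw $\tilde D\sim\mathrm{IW}(\nu,\nu D)$ has $\mathbb E\tilde D^{-1}=\Omega$, and $\mathbb E\log\det\tilde D-\log\det D$ depends only on $\nu$. Hence, for some function $f$,

$$
\mathbb E_q\log p(y,u\mid x,\tilde\theta)=\log p(y,u\mid x,\theta)-\tfrac12\sum_jv_j(X^\top X)_{jj}+f(\nu).
$$

The KLD from the global factor to the prior is $\rho(\theta)$ plus a function of $(v,\nu)$. After optimising the local factors, the ELBO is thus $-J_m(\theta)$ plus a function of $(v,\nu)$ alone. The stated $v$ and $\nu$ are the usual conjugate optimisers.

The function $\frac14\operatorname{tr}(S_0\Omega)-\frac{\nu_0}2\log\det\Omega$ is bounded below, which gives the lower bound on $\rho$. It follows that $J_m\to\infty$ as $D$ becomes singular, so the minimum is attained.

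Finally, put $B=1+b\max_x\|W_x\|$. Since $\Omega\succeq I/b$,

$$
\Omega\preceq A_x\preceq B\,\Omega. \tag{1}
$$

Both $\log\prod_j(A_x)_{jj}$ and $\log\det A_x$ exceed their values at $W_x=0$ by a number in $[0,r\log B]$. Therefore $|\gamma_x-\gamma_{x'}|\le r\log B$. ∎

### A.2 Sampling noise

Let $T(x,y)$ be the vector with one block $\mathbf 1\{x=x'\}(1,y,yy^\top)$ for each $x'\in\mathcal X$. Then

$$
\log p(y\mid x,\theta)=\langle\eta(\theta),T(x,y)\rangle,
$$

where $\eta$ is smooth near the compact closure of $\Theta$. In the mixed model this holds at singular $D$ too, because $ZDZ^\top+I\succeq I$. Put $\mu(\theta)=\mathbb E_{P_\theta}T$ and $T_i=T(x_i,y_i)$.

Set $\vartheta_i=\theta_\star$ for $i\le n$ and $\vartheta_i=\theta_{i-1}$ for $i>n$. When the data are fixed, $\theta_\star$ denotes an arbitrary point of $\Theta$. Define

$$
\xi_i=\Big(T_i-\mu(\vartheta_i),\ \ \langle\eta(\vartheta_i),T_i-\mu(\vartheta_i)\rangle,\ \ \gamma_{x_i}(\vartheta_i)-\Gamma(\vartheta_i)\Big),
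$$

$$
\epsilon_m=\Big\|\frac1m\sum_{i\le m}\xi_i\Big\|,\qquad M=\sup_{m\ge n}m^{1/3}(\epsilon_m+\epsilon_m^2).
$$

Let $\hat w_{m,x}$ be the frequency of $x$ among the first $m$ units. The constant entries of $T$ give $|\hat w_{m,x}-w_x|\le\epsilon_m$.

**Lemma A.2.** *For fixed data, $M<\infty$ almost surely. In the setting of Theorem 3.3, $M\to0$ in probability.*

*Proof.* For $m\ge n$ we have $\mathbb E[\|\xi_{m+1}\|^2\mid\mathcal F_m]\le C$. In the mixed model this uses that $\tilde D_{jj}$ has the law of $\nu(D_m)_{jj}/\chi^2_{\nu-r+1}$, whose second moment is bounded uniformly over $\nu\ge r+4$.

Under Assumption 3.4, $\mathbb E[\xi_{m+1}\mid\mathcal F_m]=0$. Under Assumption 2.1, the predictive mean of $y$ given $x$ agrees with that under $P_{\theta_m}$. Its second moment is larger by

$$
X\operatorname{diag}(v)X^\top+\frac{r+1}{\nu-r-1}ZD_mZ^\top .
$$

The first term has trace at most $d/(m\hat w_{m,x})$, and the second has norm at most $C/m$. The count $m\hat w_{m,x}$ is at least one. By Hoeffding's inequality it is at least $mw_x/2$, outside an event of probability at most $e^{-mw_x^2/2}$. Hence $\mathbb E[\xi_{m+1}\mid\mathcal F_m]$ has $L^2$ norm at most $C/m$.

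For fixed data, $\sum_{i\le n}\xi_i$ is a constant. For data generated from $\theta_\star$, it has mean zero, because $w$ is the empirical law of the designs, and second moment at most $Cn$.

Split the remaining sum into its martingale and predictable parts. Doob's maximal inequality gives

$$
\Big\|\max_{n\le m\le2^kn}\Big\|\sum_{i\le m}\xi_i\Big\|\Big\|_{L^2}\le C(2^kn)^{1/2},
$$

where $C$ depends on the data in the fixed-data case. Summing over dyadic blocks,

$$
\Big\|\sup_{m\ge n}m^{1/3}\epsilon_m\Big\|_{L^2}\le C\sum_{k\ge1}(2^kn)^{-1/6}\le Cn^{-1/6}.
$$

Both claims follow, since $m^{1/3}\epsilon_m^2\le(m^{1/3}\epsilon_m)^2$. ∎

### A.3 A pathwise Lyapunov inequality

Put $\bar T_m=m^{-1}\sum_{i\le m}T_i$, $\bar\mu_m=m^{-1}\sum_{i\le m}\mu(\vartheta_i)$ and $a_m=Mm^{-1/3}$. Define

$$
K_m=\frac1m\sum_{i\le m}\mathrm{KL}(P_{\vartheta_i}\,\|\,P_{\theta_m}),\qquad
\delta_m=K_m+\frac{\rho(\theta_m)}m+a_m .
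$$

Note that $\delta_m\ge\max(1/m,\epsilon_m,\epsilon_m^2)$.

**Lemma A.3.** *On $\{M<\infty\}$ there is a sequence $(\psi_m)_{m\ge n}$ such that*

$$
\Gamma_m+\delta_m\le\psi_m\le\Gamma_m+C\delta_m,\qquad
\psi_{m+1}\le\psi_m-\frac{\delta_m}{m+1}, \tag{2}
$$

$$
\psi_n\le\Gamma(\theta_\star)+\rho(\theta_\star)/n+Ca_n. \tag{3}
$$

*Moreover, each of*

$$
\|\bar\mu_m-\mu(\theta_m)\|,\quad
\|\bar T_m-\mu(\theta_m)\|,\quad
(m+1)\|\bar\mu_{m+1}-\bar\mu_m\|,\quad
\Big\|\frac1m\sum_{i\le m}\nabla\ell_i(\theta_m)\Big\| \tag{4}
$$

*is at most $C\sqrt{\delta_m}$.*

*Proof.* Define

$$
m\Phi_m=J_m(\theta_m)+\sum_{i\le m}\{\ell_i(\vartheta_i)-\gamma_{x_i}(\vartheta_i)+\Gamma(\vartheta_i)\}.
$$

Since $J_{m+1}(\theta_{m+1})\le J_{m+1}(\theta_m)$ and $\vartheta_{m+1}=\theta_m$, the terms involving the new unit cancel. Thus $(m+1)\Phi_{m+1}\le m\Phi_m+\Gamma_m$, that is,

$$
\Phi_{m+1}\le\Phi_m-\frac{\Phi_m-\Gamma_m}{m+1}. \tag{5}
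$$

Similarly, $J_n(\theta_n)\le J_n(\theta_\star)$ gives $\Phi_n\le\Gamma(\theta_\star)+\rho(\theta_\star)/n$.

We next use the identities

$$
\ell_i(\vartheta_i)-\ell_i(\theta)=\mathrm{KL}(P_{\vartheta_i}\|P_\theta)+\langle\eta(\vartheta_i)-\eta(\theta),T_i-\mu(\vartheta_i)\rangle,
$$

$$
\frac1m\sum_{i\le m}\gamma_{x_i}(\theta)-\Gamma(\theta)=\sum_x(\hat w_{m,x}-w_x)\{\gamma_x(\theta)-\Gamma(\theta)\}.
$$

Since $\eta$ and $\gamma_x-\Gamma$ are bounded, they give

$$
|\Phi_m-\Gamma_m-K_m-\rho(\theta_m)/m|\le C_0\epsilon_m\le C_0a_m. \tag{6}
$$

Set $\psi_m=\Phi_m+3(C_0+1)a_m$. Bernoulli's inequality gives $a_m-a_{m+1}\ge a_m/\{3(m+1)\}$. Together with (5), (6) and the bound on $\Phi_n$, this proves (2) and (3).

By Cauchy–Schwarz, and because squared Hellinger distance is at most the KLD,

$$
\|\mu(\vartheta)-\mu(\theta)\|^2\le\int\|T\|^2(\sqrt{p_\vartheta}+\sqrt{p_\theta})^2\int(\sqrt{p_\vartheta}-\sqrt{p_\theta})^2\le C\,\mathrm{KL}(P_\vartheta\|P_\theta).
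$$

Jensen's inequality now bounds the first quantity in (4). The second differs from it by at most $\epsilon_m$, and the third equals it. Scores have mean zero, so $\nabla\eta(\theta)^\top\mu(\theta)=0$. The fourth quantity is therefore $\|\nabla\eta(\theta_m)^\top\{\bar T_m-\mu(\theta_m)\}\|$, and is bounded by a multiple of the second. ∎

### A.4 A descent direction for the mixed-effects gap

**Lemma A.4.** *Let $0\prec D\preceq bI$ and $g=\min(\Gamma,1)$. There is a matrix $H\succeq0$ such that*

$$
\dot\gamma_x\le-c\min(\gamma_x,1)\ \text{ for all }x,\qquad
\|DHD\|\le C\sqrt g,\qquad
\operatorname{tr}H\le2\operatorname{tr}\Omega .
$$

*Dots denote derivatives at $t=0$ along $\Omega+tH$.*

*Proof.* If $\Gamma=0$, take $H=0$. Otherwise, let $\Delta$ be the diagonal part of $\Omega$. For a given $x$, write $A=A_x$, let $\Lambda$ be its diagonal part, and put $R=\Lambda^{-1/2}A\Lambda^{-1/2}$ and $Q=R-I$. The eigenvalues $\lambda_l$ of $R$ sum to $r$, so

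$$
2\gamma_x=-\log\det R=\sum_l(\lambda_l-1-\log\lambda_l). \tag{7}
$$

We distinguish two cases, separated by a small constant $\Gamma_0\in(0,1)$.

**Small gap: $\Gamma\le\Gamma_0$.** We have $\gamma_x\le\Gamma/w_x$. For $\Gamma_0$ small, (7) puts every $\lambda_l$ in $[1/2,3/2]$, and Taylor's theorem gives $\gamma_x\le\|Q\|_F^2\le9\gamma_x$. By (1),

$$
|(A_x)_{jk}|\le C\sqrt{\Gamma\,\Omega_{jj}\Omega_{kk}}\qquad(j\ne k). \tag{8}
$$

If $j,k$ is not balanced, then $(A_x-A_{x'})_{jk}=(W_x-W_{x'})_{jk}$ is a non-zero constant for some $x,x'$. So (8) gives $\max(\Omega_{jj},\Omega_{kk})\ge c_1\Gamma^{-1/2}$, with one constant $c_1>0$ for all such pairs. Every unbalanced pair therefore meets

$$
\mathcal S=\{j:\Omega_{jj}\ge c_1\Gamma^{-1/2}\}.
$$

Let $G$ have entries $(A_x)_{jk}$ on balanced pairs and zeros elsewhere. It does not depend on $x$. By (8), $\pm G\preceq C_2\sqrt\Gamma\,\Delta$ for a constant $C_2$. Decrease $\Gamma_0$ so that $C_2\sqrt{\Gamma_0}\le1$, and set

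$$
H=\big(C_2\sqrt\Gamma\,\Delta-G\big)+\sum_{j\in\mathcal S}\Omega_{jj}e_je_j^\top .
$$

Then $H\succeq0$ and $\operatorname{tr}H\le2\operatorname{tr}\Omega$.

We have $\dot R_{jj}=0$. For $j\ne k$, differentiation gives $\dot R_{jk}=-c_{jk}Q_{jk}$, where

$$
c_{jk}=\mathbf 1\{j,k\text{ balanced}\}+\frac12\Big(\frac{H_{jj}}{A_{jj}}+\frac{H_{kk}}{A_{kk}}\Big)\in\Big[\frac1{2B},\,3\Big].
$$

Using $R^{-1}=I-Q+Q^2R^{-1}$ and $\|R^{-1}\|\le2$,

$$
\dot\gamma_x=-\tfrac12\operatorname{tr}(R^{-1}\dot R)\le-\frac{\|Q\|_F^2}{4B}+3\|Q\|_F^3\le-\frac{\gamma_x}{8B},
$$

after decreasing $\Gamma_0$ once more.

It remains to bound $DHD$. Since $\Delta\preceq\Lambda\preceq2A\preceq2B\Omega$, the first summand of $H$ is at most $4BC_2\sqrt\Gamma\,\Omega$. It contributes at most $4bBC_2\sqrt\Gamma$.

For the second summand, use $D=(I+DW_x)A^{-1}$ and $\|I+DW_x\|\le B$. For $j\in\mathcal S$,

$$
\Omega_{jj}^{1/2}\|De_j\|\le B\|\Lambda^{-1/2}R^{-1}e_j\|\le B\big(\Omega_{jj}^{-1/2}+\sqrt b\,\|R^{-1}-I\|\big)\le C\Gamma^{1/4}.
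$$

Its contribution is thus at most $\sum_{j\in\mathcal S}\Omega_{jj}\|De_j\|^2\le C\sqrt\Gamma$.

**Large gap: $\Gamma>\Gamma_0$.** Take $H=\Delta/L$, where $L=\operatorname{tr}(\Delta D)\ge r$. Then $\operatorname{tr}H\le\operatorname{tr}\Omega$ and $\|DHD\|\le b\operatorname{tr}(HD)=b\le C\sqrt g$.

By (1), $L\le B\operatorname{tr}R^{-1}$. Since $(R^{-1})_{jj}\ge1$,

$$
\dot\gamma_x=-\frac1{2L}\sum_j\frac{\Omega_{jj}}{A_{jj}}\{(R^{-1})_{jj}-1\}\le-\frac{\operatorname{tr}R^{-1}-r}{2B^2\operatorname{tr}R^{-1}}.
$$

Finally, $\operatorname{tr}R^{-1}-r\ge\log\det R^{-1}=2\gamma_x$. Hence $\dot\gamma_x\le-\gamma_x/\{B^2(r+2\gamma_x)\}\le-c\min(\gamma_x,1)$. ∎

### A.5 Proof of Theorem 3.1

Work on $\{M<\infty\}$, and apply Lemma A.4 at $D_m$. Write $g_m=\min(\Gamma_m,1)$. The curve $\Omega+tH$, $t\ge0$, stays in $\Theta$, so $\dot J_m\ge0$. We bound the three parts of $\dot J_m/m$.

For the prior, $\dot\rho\le\frac12\operatorname{tr}(S_0H)\le C\operatorname{tr}\Omega\le C\rho$. It therefore contributes at most $C\delta_m$.

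For the likelihood, $\dot D=-DHD$. By (4), it contributes at most $C\sqrt{g_m\delta_m}$.

For the gap, use $\max_x\gamma_x\ge\Gamma$ and $|\hat w_{m,x}-w_x|\le\delta_m$. Its contribution is at most

$$
-c\sum_x\hat w_{m,x}\min(\gamma_x,1)\le-c'g_m+C\delta_m .
$$

Together these give $c'g_m\le C\delta_m+C\sqrt{g_m\delta_m}$, and so $g_m\le C\delta_m$. By (2), there is a constant $\kappa\in(0,1)$ with

$$
\delta_m\ge\kappa\min(\psi_m,1). \tag{9}
$$

Because $\sum1/m$ diverges, (2) and (9) force $\psi_m\le1$ eventually. From then on, $\psi_{m+1}\le\{1-\kappa/(m+1)\}\psi_m$. Therefore $\Gamma_m+\delta_m\le\psi_m=O(m^{-\kappa})$.

By (4), the increments of $\bar\mu_m$ are summable, and $\bar\mu_m$, $\mu(\theta_m)$ and $\bar T_m$ have a common limit. The vector $\mu(\theta)$ determines $X\beta$ and $ZDZ^\top$ for every design, in a Lipschitz way on $\Theta$. Injectivity gives $\|\theta-\theta'\|\le C\|\mu(\theta)-\mu(\theta')\|$. Thus $\theta_m$ converges, and

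$$
\|\theta_m-\theta_\infty\|\le C\sqrt{\psi_m}+C\sum_{i\ge m}\frac{\sqrt{\psi_i}}{i+1}=O(m^{-\kappa/2}). \tag{10}
$$

The average log-likelihood converges to $\langle\eta(\theta),\mu(\theta_\infty)\rangle$, which is a constant minus $\mathrm{KL}(P_{\theta_\infty}\|P_\theta)$. Its unique maximiser is $\theta_\infty$.

Since $\Gamma_m\to0$, (7) gives $R\to I$ for every design. As $\Lambda^{-1}\preceq bI$,

$$
\Sigma_x(D_m)-\Lambda^{-1}=\Lambda^{-1/2}(R^{-1}-I)\Lambda^{-1/2}\to0 .
$$

The map $\Sigma_x$ is continuous on positive semidefinite matrices, so $\Sigma_x(D_\infty)$ is diagonal. ∎

### A.6 Proof of Corollary 3.2

Let $D\in\mathcal E$ and $\mathcal J=\{j:D_{jj}>0\}$. The matrices $D$ and $\Sigma_x(D)$ have the same kernel. Since $\Sigma_x(D)$ is diagonal, that kernel is spanned by coordinate vectors, namely those outside $\mathcal J$. Hence $D_{\mathcal J\mathcal J}\succ0$, and the conditional precision of $u_{\mathcal J}$ is

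$$
(D_{\mathcal J\mathcal J})^{-1}+(W_x)_{\mathcal J\mathcal J}.
$$

It is diagonal for every $x$. This proves part 3, which implies parts 1 and 2.

For $r\ge2$ and any fixed $x$, the set $\mathcal E$ lies in $\{\det D=0\}\cup\{(D^{-1})_{12}=-(W_x)_{12}\}$. This set is Lebesgue-null, whereas the posterior has a density. ∎

### A.7 Proof of Theorem 3.3

We may assume $a\le1$. By (3) and Lemma A.2, $\psi_n\le\Gamma(\theta_\star)+a$ with probability tending to one. Work on this event, and put $\kappa_\star=\kappa/\{1+\Gamma(\theta_\star)\}$.

Since $\psi_m$ decreases, (9) gives $\delta_m\ge\kappa_\star\psi_m$ for every $m\ge n$. By (2),

$$
\psi_{n+N}\le\psi_n\prod_{i=n+1}^{n+N}\Big(1-\frac{\kappa_\star}i\Big)\le\psi_nt_N,
\qquad
\Gamma_m\le\psi_m-\delta_m\le(1-\kappa_\star)\psi_m .
$$

These give the first bound. Substituting into the inequality in (10) gives the second.

If $\Gamma(\theta_\star)>0$, choose $a<\kappa_\star\Gamma(\theta_\star)/2$. The whole path then has gap at most $(1-\kappa_\star/2)\Gamma(\theta_\star)$, and part 1 follows from the continuity of $\Gamma$ at $\theta_\star$.

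If $\Gamma(\theta_\star)=0$, then $\psi_n\to0$ in probability. Since $\bar\mu_n=\mu(\theta_\star)$, (4) gives $\|\theta_n-\theta_\star\|\le C\sqrt{\psi_n}$. The second bound, at horizons $0$ and $N$ and with $a$ arbitrarily small, completes part 2. ∎

### A.8 Proof of Theorem 3.5

Work on $\{M<\infty\}$. Let $\sigma(\theta)$ be the distance from $-\nabla\Gamma(\theta)$ to the normal cone of $\Theta$ at $\theta$. It is lower semicontinuous, and vanishes exactly at the stationary points of $\Gamma$. The first-order condition for $J_m$, together with (4), gives

$$
\sigma(\theta_m)\le C\big(m^{-1}+\epsilon_m+\sqrt{\delta_m}\big)\le C\sqrt{\delta_m}. \tag{11}
$$

We use the following case of [16, Theorem 3.1]. If $\Gamma$ is analytic near a closed ball $\Theta$ and $\theta'$ is stationary, then $|\Gamma(\theta)-\Gamma(\theta')|^\omega\le C\sigma(\theta)$ for all $\theta\in\Theta$ near $\theta'$, for some $C$ and some $\omega\in(0,1)$. The same inequality holds near a non-stationary point, by lower semicontinuity.

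By (2), $\psi_m$ decreases strictly to a limit $\psi_\infty\ge0$. Cover the compact set $\{\Gamma=\psi_\infty\}$ by finitely many such neighbourhoods. We obtain $\omega\in[1/2,1)$ and $z_0\in(0,1)$ such that

$$
|\Gamma(\theta)-\psi_\infty|^\omega\le C\sigma(\theta)\qquad\text{whenever }|\Gamma(\theta)-\psi_\infty|<z_0. \tag{12}
$$

In the rest of this proof, constants may depend on the path.

Put $z_m=\psi_m-\psi_\infty>0$, and take $m$ large enough that $z_m<z_0$. We claim that $z_m^\omega\le C\sqrt{\delta_m}$. If $\psi_m-\Gamma_m\ge z_m/2$, this follows from (2) and $z_m^\omega\le\sqrt{z_m}$. Otherwise $z_m/2\le\Gamma_m-\psi_\infty\le z_m$, and it follows from (11) and (12).

By concavity and (2),

$$
z_m^{1-\omega}-z_{m+1}^{1-\omega}\ge(1-\omega)z_m^{-\omega}\frac{\delta_m}{m+1}\ge c\,\frac{\sqrt{\delta_m}}{m+1}.
$$

The left side is summable, so $\bar\mu_m$ converges by (4). Since $\epsilon_m\to0$, $\bar T_m$ has the same limit.

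By (2), $\sum\delta_m/(m+1)<\infty$. There is therefore a subsequence along which $\delta_m\to0$ and $\theta_m$ converges, say to $\theta_\infty$. Along it, (4) identifies $\lim\bar T_m=\mu(\theta_\infty)$, which gives the statement about the log-likelihood. Also, (11) gives $\sigma(\theta_\infty)=0$, and (2) gives $\Gamma(\theta_\infty)=\psi_\infty$.

If this value is zero, then $\Gamma_m+\delta_m\to0$ along the full sequence. By (4), $\mu(\theta_m)\to\mu(\theta_\infty)$, so the Gaussian laws converge. ∎

### A.9 Proof of Proposition 4.1

**A recursion for the covariance.** Let $V_m=(hm)^{-1}\sum_{i\le m}y_iy_i^\top$ and $s_m=(V_m)_{12}$. On $\mathcal G$, the optimiser $D_m$ is eventually interior, and $\nabla\rho(D_m)$ is bounded. The $O(\cdot)$ terms below hold on $\mathcal G$, with constants depending on the path.

Write $\Upsilon=D_m+I/h$, and evaluate $\Omega$, $A$ and $\Lambda$ at $D_m$. The first-order condition is

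$$
\Upsilon^{-1}(\Upsilon-V_m)\Upsilon^{-1}+\Omega(A^{-1}-\Lambda^{-1})\Omega=O(1/m).
$$

Since $\Upsilon\Omega=A/h$, it becomes $V_m=\Upsilon+h^{-2}(A-A\Lambda^{-1}A)+O(1/m)$. In dimension two, $(A-A\Lambda^{-1}A)_{12}=-\Omega_{12}=(D_m)_{12}/\det D_m$. Hence

$$
(D_m)_{12}=(1-\alpha_m)s_m+O(1/m),\qquad\alpha_m=\frac1{1+h^2\det D_m}. \tag{13}
$$

The conditional mean of $y_{m+1,1}y_{m+1,2}/h$ is $(D_m)_{12}+O(1/m)$. Let $\zeta_{m+1}$ be this variable minus its conditional mean. Then

$$
s_{m+1}=\Big(1-\frac{\alpha_m}{m+1}\Big)s_m+\frac{\zeta_{m+1}}{m+1}+O(m^{-2}). \tag{14}
$$

On every path, the conditional variance of $\zeta_{m+1}$ lies in $[h^{-2},C]$; the lower bound follows by conditioning further on $u_{m+1}$. Its conditional fourth moment is uniformly bounded once $\nu_0+m\ge10$.

**Existence of the limit.** Fix a rational $\bar\alpha\in(0,1/2)$, and let $\mathcal G'=\mathcal G\cap\{\alpha<\bar\alpha\}$. It suffices to prove the result on $\mathcal G'$. On the whole sample space, define

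$$
p_m=\prod_{i=n}^{m-1}\Big(1-\frac{\min(\alpha_i,\bar\alpha)}{i+1}\Big),\qquad
U_m=\sqrt m\,p_m\sum_{i>m}\frac{\zeta_i}{i\,p_i}.
$$

The sequence $p_i$ is predictable, and $1\le p_m/p_i\le(i/m)^{\bar\alpha}$ for $i\ge m$. The martingale series therefore converges almost surely and in $L^2$.

On $\mathcal G'$, Theorem 3.1 gives $\alpha_m-\alpha=O(m^{-\kappa/2})$, so $m^\alpha p_m$ has a finite positive limit. Divide (14) by $p_{m+1}$ and sum. On $\mathcal G'$, $s_m/p_m$ converges to a finite limit $\chi$, and

$$
\sqrt m\,p_m\chi=Y_m+O(m^{-1/2}),\qquad Y_m:=\sqrt m\,s_m+U_m. \tag{15}
$$

By (13), it remains to show that $\chi\ne0$.

**The limit is non-zero.** Let $m$ be large. Given $\mathcal F_m$, the variable $U_m$ has mean zero and variance at least $c$. By Burkholder's inequality, its fourth moment is at most $C$, where $C$ depends on $\bar\alpha$. Thus

$$
\mathbb E[Y_m^2\mid\mathcal F_m]\ge ms_m^2+c,\qquad \mathbb E[Y_m^4\mid\mathcal F_m]\le8(m^2s_m^4+C).
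$$

The Paley–Zygmund inequality gives $\Pr(Y_m^2\ge c/2\mid\mathcal F_m)\ge c'$ for a constant $c'>0$.

Let $\mathcal G_0=\mathcal G'\cap\{\chi=0\}$. Since $\Pr(\mathcal G_0\mid\mathcal F_m)\to\mathbf 1_{\mathcal G_0}$ in $L^1$,

$$
\Pr\big(\mathcal G_0\cap\{Y_m^2\ge c/2\}\big)\ge c'\Pr(\mathcal G_0)-o(1).
$$

By (15), $Y_m\to0$ on $\mathcal G_0$, so the left side tends to zero. Hence $\Pr(\mathcal G_0)=0$. ∎

### A.10 Proof of Corollary 4.2

Let $f_l^\top$ be row $l$ of $F$, so that $A_x=I+\sum_{l\in x}f_lf_l^\top$. Along $tF$, the derivative of $A_x$ at $t=1$ is $2(A_x-I)$. Therefore

$$
\langle\nabla\gamma_x(F),F\rangle=\sum_j\Big\{(A_x^{-1})_{jj}-\frac1{(A_x)_{jj}}\Big\}\ge0,
$$

with equality only if $A_x$ is diagonal.

Theorem 3.5, with comparison point $0$, gives $\langle\nabla\Gamma(F_\infty),F_\infty\rangle\le0$. So every $A_x(F_\infty)$ is diagonal, and $\Gamma(F_\infty)=0$. For $j\ne k$, the vector with entries $(F_\infty)_{lj}(F_\infty)_{lk}$, $l=1,\dots,p$, is then orthogonal to the indicator of every $x\in\mathcal X$. If these indicators span $\mathbb R^p$, the vector is zero. ∎

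### A.11 Proof of Proposition 4.3

Let $z_m=m^{-1}\sum_{j\le m}e^{\mathrm iy_j}$. The average log-likelihood is $\operatorname{Re}(z_me^{-\mathrm i\theta})$ plus a constant. It has a limit with a unique maximiser exactly when $z_m\to z\ne0$.

Up to a constant, the optimised local ELBO is

$$
\cos(y-\theta)-a\sin(y-\theta)=\sqrt{1+a^2}\,\cos(y-\theta+\arctan a).
$$

So $\theta_m=\arg z_m+\arctan a$ whenever $z_m\ne0$. If $z_m\to z\neq0$, then $\theta_m\to\arg z+\arctan a$.

On the other hand, $\mathbb E[e^{\mathrm iy_{m+1}}\mid\mathcal F_m]=ce^{\mathrm i\theta_m}$ for a constant $c>0$. By the strong law for bounded martingale differences, almost surely on this event

$$
z=c\,e^{\mathrm i(\arg z+\arctan a)}.
$$

This is impossible because $0<\arctan a<\pi/2$, so the event has probability zero. ∎
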